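# A diverging algorithmic threshold for Langevin dynamics in cubic tensor PCA from a uniform start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Langevin dynamics for the Gaussian spiked 3-tensor model on the sphere in dimension $N$, started uniformly at random, with signal-to-noise ratio $N^\alpha$. Ben Arous, Gheissari and Jagannath proved bounded-time recovery for $\alpha>1/2$ from the hemisphere containing the spike, and conjectured that this exponent is sharp. Superpolynomial lower bounds were known for Gibbs initial data, and for the uniform start at high temperature. We prove that at every fixed positive temperature and for every $\alpha<1/36$, the dynamics stays near the equator for a stretched exponential time. For a uniformly random spike, this remains true if one changes the temperature boundedly many times or adds any smooth data-independent regularizer of $C^1$-norm $O(N)$. The proof continues a survival probability to complex signal-to-noise ratios and bounds its Taylor coefficients by a low-degree calculation. It does not reach the conjectured exponent $1/2$, and it does not cover gradient descent.

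## 1. Introduction

Lower bounds for Markov chains on random landscapes usually come from a bottleneck of the Gibbs measure. A bottleneck traps a chain that starts in equilibrium on the wrong side of it. It says little about a chain started uniformly at random, because the uniform measure has exponentially large density with respect to equilibrium. We give a different argument, which applies to the uniform start, for cubic *tensor principal component analysis* (PCA).

In this problem one observes

$$
Y=\lambda\sqrt N\,v^{\otimes 3}+W, \tag{1.1}
$$

where $v\in\mathbb R^N$ is an unknown unit vector and $W$ has i.i.d. standard Gaussian entries. Maximum likelihood correlates with $v$ once the signal-to-noise ratio $\lambda$ exceeds a constant [17]. The best known polynomial-time algorithms work from $\lambda=N^{1/4+o(1)}$ onward [12], and low-degree calculations suggest that this exponent is optimal [14].

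Ben Arous, Gheissari and Jagannath [5] studied Langevin dynamics on the likelihood landscape with $\lambda=N^\alpha$. From the volume measure on the hemisphere containing the spike, they proved bounded-time recovery for $\alpha>1/2$ [5, Theorem 2.1]. For $\alpha<1/2$ they proved a stretched exponential lower bound, but from a different initialization, built from the Gibbs measure of the noise [5, Theorem 2.10]. They conjectured that such a bound also holds from the volume measure.

Khoury [13] recently proved this for the cubic model at sufficiently high temperature, where two trajectories can be coupled to contract. At an arbitrary fixed temperature he showed that recovery requires time $\Omega(N^2/\lambda^4)$ when $N^{1/4}\lesssim\lambda=o(\sqrt{N/\log N})$. In the other direction, Das and Schramm [10] reach $\lambda\asymp N^{1/4}$ by restarting the dynamics from its time average. To our knowledge, no superpolynomial lower bound from the uniform start was known for the cubic model at low temperature, even for large constant $\lambda$. In particular, it was not ruled out that running the dynamics for polynomial time closes the statistical-to-algorithmic gap.

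We show that the gap diverges polynomially at every fixed positive temperature. If $\alpha<1/36$, then recovery from the volume measure takes stretched exponential time (Theorem 2.1). The result extends to annealed and regularized dynamics (Theorem 2.3). The proof uses no information about the Gibbs measure or about the long-time behavior of the spin glass dynamics.

The proof transfers a low-degree bound to the dynamics. The closest earlier result of this kind is due to Bandeira, El Alaoui, Hopkins, Schramm, Wein and Zadik [1]. They show that low-degree hardness in Gaussian additive models implies a free energy barrier. The resulting hitting time bounds, like those for tensor PCA in [3], concern initial data drawn from a conditioned Gibbs measure. See [18, Section 7.5.3] for a discussion of this restriction, and [7] for a lower bound from a natural start in the planted clique problem.

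## 2. Statements of main results

We use the setting of [5] with a cubic spike. Let $\mathcal S^N$ be the sphere of radius $\sqrt N$ in $\mathbb R^N$, with normalized volume measure $dx$. Set

$$
m(x)=\frac{(x,v)}{\sqrt N},\qquad H(x)=H_0(x)-N\lambda\, m(x)^3 .
$$

Here $H_0$ is a centered Gaussian process with law $\mathbb P$ and covariance $N\xi((x,y)/N)$, where $\xi(t)=\sum_j a_j^2t^j$ converges for some $t>1$. Langevin dynamics at inverse temperature $\beta$ is the diffusion $X_t$ on $\mathcal S^N$ with generator $\Delta-\beta\langle\nabla H,\nabla\cdot\rangle$. We write $Q_x$ for its law when started at $x$.

For a tensor $Y$, let

$$
H_Y(x)=-\frac1N\,(Y,x^{\otimes3}).
$$

If $Y$ is given by (1.1), then $H_Y$ is the Hamiltonian above with $\xi(t)=t^3$.

### 2.1. Refutation from the volume measure

**Theorem 2.1.** *Fix $\xi$ with $a_3\neq0$, and fix $\beta\in(0,\infty)$. Let $\alpha\ge0$ and $\gamma>0$ satisfy $36\alpha+24\gamma<1$, and suppose that $0\le\lambda=O(N^\alpha)$. There is a constant $C$ such that, $\mathbb P$-almost surely, for all large $N$,*

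$$
\int Q_x\Big(\sup_{t\le \exp(N^\gamma)}|m(X_t)|\ge CN^{-\frac12+\alpha+\gamma}\Big)\,dx\le \exp(-N^\gamma/2).
$$

Since $\alpha+\gamma<1/24$, the correlation tends to zero throughout this time interval. The same bound, multiplied by two, holds from the volume measure on a hemisphere. Together with [5, Theorem 2.1], this places the critical exponent for polynomial-time recovery in $[1/36,1/2]$ for every $\beta\in(0,\infty)$.

### 2.2. Annealed and regularized dynamics

Theorem 2.1 follows from a non-asymptotic bound for a larger class of dynamics.

**Definition 2.2.** Let $J\ge1$ be an integer and let $B\ge1$. A *$(J,B)$-protocol* consists of the following deterministic data:

- times $0=t_0<t_1<\dots<t_J=\infty$;
- inverse temperatures $\beta_1,\dots,\beta_J\in[0,B]$;
- smooth functions $R_1,\dots,R_J$ on $\mathcal S^N$ with $\|R_j\|_\infty\le BN$ and $\|\nabla R_j\|_\infty\le BN$;
- an initial law $\mu$ with $d\mu/dx\le e^{BN}$.

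Given $Y$, the protocol draws $X_0\sim\mu$. During $[t_{j-1},t_j)$ it runs the diffusion with generator $\Delta-\langle\nabla(R_j+\beta_jH_Y),\nabla\cdot\rangle$.

**Theorem 2.3.** *There are universal constants $c_0,C_0>0$ with the following property. Let $N\ge3$, $\Lambda\ge1$ and $\ell\ge\log N$ satisfy*

$$
JB^3\Lambda^9\ell^6\le c_0N^{1/4}. \tag{2.1}
$$

*Let $Y$ be given by (1.1), with $0\le\lambda\le\Lambda$ and with $v$ uniform on the unit sphere and independent of $W$. Then every $(J,B)$-protocol satisfies*

$$
\mathbf P\Big(\sup_{t\le e^\ell}|m(X_t)|\ge \frac{C_0\Lambda\ell}{\sqrt N}\Big)\le e^{-\ell},
$$

*where $\mathbf P$ is the joint law of $v$, $W$ and the dynamics.*

**Remark 2.4.** The inverse temperature may grow with $N$. For bounded $\lambda$, the theorem gives a stretched exponential bound whenever $\beta\le N^{1/12-\epsilon}$ for some fixed $\epsilon>0$. For $\beta=\lambda$ the invariant measure is the posterior, and the theorem applies when $\lambda\le N^{1/48-\epsilon}$.

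### 2.3. Ideas of proofs

We kill the trajectory at a rate that is negligible near the equator and very large once $|(X_t,v)|$ exceeds a level $L$. Let $F(z)$ be the probability of survival up to time $2e^\ell$ at signal-to-noise ratio $z$. We prove two estimates on $F$.

The first uses reversibility. Below the level $L$, the spike changes the potential by $\eta\approx|z|L^3/\sqrt N$. A complex perturbation of this size leaves the semigroup bounded on $L^p$ of the Gibbs measure, uniformly in time, for $p\approx\eta^{-2}$. Passing from the Gibbs measure to the volume measure costs only $e^{O(N/p)}$ in this norm. Hence $F$ is holomorphic for $|z|\lesssim\lambda$ and bounded there by $e^{O(D)}$, where $D\approx\lambda^2L^6$. It is therefore well approximated by its Taylor polynomial of degree $O(D)$.

The second uses the Gaussian noise. The Taylor coefficients of $F$ at zero are correlations with the Hermite components of the likelihood ratio. We show that they are negligible up to degree about $N^{1/4}/\lambda$, for any algorithm whatsoever. The difficulty is that survival depends on the overlap of the spike with an entire trajectory, and the trajectory depends on the noise.

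Both estimates are needed. The factor $e^{O(D)}$ in the first overwhelms the probability, roughly $e^{-L^2/2}$, of being at level $L$ when there is no spike. The second also holds for exhaustive search, which does recover the spike.

**Remark 2.5.** The second estimate requires $L\gtrsim\lambda$. This is natural, since the partial trace of $Y$ has correlation of order $\lambda/\sqrt N$ with $v$. Thus $D\approx\lambda^8$, and the condition $D\ll N^{1/4}/\lambda$ produces the exponent $1/36$. We do not expect this exponent to be sharp. At low temperature, the conjecture of [5] remains open for $1/36\le\alpha<1/2$.

## 3. Preliminaries: Gaussian estimates and polynomials

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. They do not depend on $c_0$. By taking $c_0$ small in (2.1), we may assume that $N$ is as large as needed.

We use two standard consequences of Gaussian concentration [15]. First, if $G$ is a centered Gaussian vector in a Hilbert space, then for $p\ge1$,

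$$
(\mathbb E\|G\|^p)^{1/p}\le(\mathbb E\|G\|^2)^{1/2}+C\sqrt p\,\sup_{\|\phi\|=1}\big(\mathbb E\langle\phi,G\rangle^2\big)^{1/2}. \tag{3.1}
$$

Second, let $\|W\|_{\rm op}$ be the supremum of $(W,u_1\otimes u_2\otimes u_3)$ over unit vectors. It is a $1$-Lipschitz function of $W$ with mean at most $C\sqrt N$. Since $\|H_W\|_\infty\le\sqrt N\|W\|_{\rm op}$ and $\|\nabla H_W\|_\infty\le3\|W\|_{\rm op}$, for large $N$ we have

$$
\mathbb E\, e^{t\|H_W\|_\infty/N}\le e^{Ct}\quad(0\le t\le N),\qquad \mathbb P(\|\nabla H_W\|_\infty>N)\le e^{-N}. \tag{3.2}
$$

We also need a known inequality of Remez type (compare [6]). We include its short proof.

**Lemma 3.1.** *Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^N$, where $d\ge1$. Let $\mathcal B$ be a closed ball with its uniform probability measure. For $p\ge1$,*

$$
\sup_{\mathcal B}|P|\le(4e)^d\,2^{N/p}\,\|P\|_{L^p(\mathcal B)}.
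$$

*Proof.* Let $\theta_*$ maximize $|P|$ on $\mathcal B$, and set $s_i=(d+i)/(2d)$ for $0\le i\le d$. Lagrange interpolation gives, for every $y$,

$$
P(\theta_*)=\sum_{i=0}^d w_i\,P\big(\theta_*+s_i(y-\theta_*)\big),\qquad \sum_i|w_i|\le\sum_i\frac{(2d)^d}{i!\,(d-i)!}\le(4e)^d .
$$

If $y$ is uniform on $\mathcal B$, then $\theta_*+s_i(y-\theta_*)$ lies in $\mathcal B$ and has density at most $2^N$ with respect to the uniform measure. Taking $L^p$ norms in $y$ proves the claim. ∎

## 4. The survival probability and the proofs of the main results

### 4.1. Two estimates

It is convenient to use a Gaussian spike. Let $g\sim\mathcal N(0,I_N)$ be independent of $W$. For $z\in\mathbb R$, set

$$
Y_z=W+\frac zN\,g^{\otimes3},\qquad s(x)=\frac{(g,x)}{\sqrt N},\qquad\text{so that}\qquad H_{Y_z}=H_W-\frac{z}{\sqrt N}\,s^3 .
$$

By an *algorithm* we mean any Markov kernel from tensors to continuous paths in $\mathcal S^N$. Given $b\in(0,1]$ and $\delta,T>0$, define

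$$
\zeta(x,g)=\delta\Big[\cosh\big(b\,s(x)\big)+\sum_{i=1}^N\cosh(bg_i)\Big],\qquad S=\int_0^T\zeta(X_t,g)\,dt. \tag{4.1}
$$

The sum over $i$ serves only to suppress atypically large $g$. The *survival probability* is

$$
F(z)=\mathbf E_z\big[e^{-S}\big],
$$

where $\mathbf E_z$ averages over $g$, $W$ and the path $X$ produced from $Y_z$.

**Proposition 4.1.** *There is a universal $C_1\ge1$ such that the following holds for every algorithm. The function $F$ is smooth on $\mathbb R$ and, with $\varepsilon=4\delta TN$,*

$$
1-F(0)\le\varepsilon,\qquad \frac{|F^{(n)}(0)|}{n!}\le\varepsilon\,(C_1b)^n\quad\text{for }1\le n\le bN^{1/4}.
$$

In the setting of Theorem 2.3, we choose

$$
b=\frac1{2C_1\Lambda},\qquad \delta=e^{-10\ell},\qquad T=2e^\ell,\qquad L=\frac{15\ell}b,\qquad D=JB^3\Lambda^2L^6. \tag{4.2}
$$

Then (2.1) gives

$$
\ell\le D\le c_1\,bN^{1/4},\qquad c_1=2C_1(30C_1)^6c_0, \tag{4.3}
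$$

and we may take $c_1\le1$ as small as we wish.

Let $M(x)=\max(|s(x)|,\|g\|_\infty)$, so that $\zeta\ge\frac\delta2e^{bM}$. At $M=L$ this lower bound equals $\frac12e^{5\ell}$, which is at least $N^2\ge L^6$. Moreover, $M^{-6}e^{bM}$ is increasing for $M\ge6/b$. Therefore

$$
\zeta(x,g)\ge\max\big(N^2,\,M(x)^6\big)\qquad\text{whenever }|s(x)|\ge L. \tag{4.4}
$$

**Proposition 4.2.** *Assume (2.1) with $c_0$ sufficiently small, and choose the parameters as in (4.2). For every $(J,B)$-protocol, $F$ extends from $(-3\Lambda,3\Lambda)$ to a holomorphic function on $\{|z|<3\Lambda\}$. On this disc $|F|\le e^{C_2D}$, with $C_2$ universal.*

Proposition 4.2 is proved in Section 5 and Proposition 4.1 in Section 6.

### 4.2. Proof of Theorem 2.3

Expand $F(\lambda)$ in its Taylor series at zero. For $n\le bN^{1/4}$ use Proposition 4.1, noting that $C_1b\lambda\le\frac12$. For larger $n$ use Proposition 4.2 and Cauchy's estimate on the circle of radius $2\Lambda$. By (4.3), for $c_1$ small enough,

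$$
1-F(\lambda)\le2\varepsilon+2e^{C_2D}\,2^{-bN^{1/4}}\le Ce^{-8\ell}. \tag{4.5}
$$

We next return to the spherical spike. Let $\mathcal E$ be the event that $|(X_t,v)|\ge L$ on a subset of $[0,T]$ of Lebesgue measure at least $N^{-2}$. Write $g=\rho v$, where $\rho=|g|$ is independent of the uniform vector $v$. Let $\mathbf P^\rho$ be the conditional law, given $\rho$, of the model with observation $Y_\lambda$.

The interval $I=[\sqrt N,\sqrt N+1/N]$ contains $\rho$ with probability at least $c/N$. For $\rho\in I$, the tensors $\lambda\rho^3v^{\otimes3}/N$ and $\lambda\sqrt Nv^{\otimes3}$ are at distance at most $C\Lambda/N\le1$. Hence the likelihood ratio of $\mathbf P$ to $\mathbf P^\rho$, as laws of the spike direction, observation and path, has second moment at most $e$. By Cauchy–Schwarz,

$$
\mathbf P(\mathcal E)^2\le e\,\mathbf P^\rho(\mathcal E).
$$

For $\rho\in I$ we also have $|s(x)|\ge|(x,v)|$. So on $\mathcal E$, (4.4) gives $S\ge1$ and thus $1-e^{-S}\ge\frac12$. Integrating over $\rho\in I$ and using (4.5), we obtain

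$$
\mathbf P(\mathcal E)^2\le CN\,(1-F(\lambda))\le Ce^{-7\ell}. \tag{4.6}
$$

Finally, we pass from occupation times to hitting times. Suppose that $\|\nabla H_W\|_\infty\le N$. Under $\mathbf P$, the process $(X_t,v)$ then has drift at most $CBN\le N^{3/2}$ in absolute value, and its quadratic variation grows at rate at most $2$. By Doob's inequality, once $|(X_t,v)|\ge L+1$, it stays above $L$ for a further time $N^{-2}$ with conditional probability at least $\frac12$. By (3.2) and (4.6),

$$
\mathbf P\Big(\sup_{t\le e^\ell}|(X_t,v)|\ge L+1\Big)\le e^{-N}+2\,\mathbf P(\mathcal E)\le e^{-\ell}.
$$

Since $L+1\le31C_1\Lambda\ell$, the theorem follows. ∎

### 4.3. Proof of Theorem 2.1

Average first over the noise. By rotational invariance, the law of $(m(X_t))_{t\ge0}$ is unchanged if we take $v$ uniform.

We may assume that $a_3>0$. Write $H_0=a_3H_W+H'$, where $H'$ is independent of $W$ and has covariance function $\xi(t)-a_3^2t^3$. Then

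$$
\beta H=\beta H'+\beta a_3H_Y,
$$

where $Y$ is given by (1.1) with $\lambda/a_3$ in place of $\lambda$. By [5, Theorem 3.3], there is $K=K(\xi)$ such that $\|H'\|_\infty+\sqrt N\|\nabla H'\|_\infty\le KN$, except with probability exponentially small in $N$.

Conditionally on such an $H'$, the dynamics is a $(1,B)$-protocol with $B=B(\beta,\xi)$. Apply Theorem 2.3 with $\ell=N^\gamma$ and with $\Lambda$ a large constant multiple of $N^\alpha$. Condition (2.1) holds for large $N$ because $9\alpha+6\gamma<\frac14$.

The integral in Theorem 2.1 therefore has expectation at most $2\exp(-N^\gamma)$ for large $N$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

## 5. Langevin dynamics at complex signal-to-noise ratios

### 5.1. A bound that is uniform in time

We extend the metric $\langle\cdot,\cdot\rangle$ bilinearly to complex vector fields. The pointwise inequality in the next proof is the classical $L^p$-dissipativity computation for complex coefficients; see Cialdea and Maz'ya [9]. What matters here is that the resulting constant depends on neither the dimension nor the potential $U$.

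**Lemma 5.1.** *Let $0<\eta\le\frac1{16}$ and $p=(8\eta)^{-2}$. Let $U,\psi,\zeta$ be smooth real functions on $\mathcal S^N$, and let $\mathbf w$ be a smooth complex vector field. Suppose that $|\psi|\le\eta$ and $|\mathbf w|^2\le\zeta$. Set*

$$
A=\Delta-\langle\nabla U+i\nabla\psi+\mathbf w,\nabla\cdot\rangle-\zeta,\qquad d\pi\propto e^{-U}dx .
$$

*Then $\|e^{tA}\|_{L^p(\pi)\to L^p(\pi)}\le C\eta^{-2}$ for all $t\ge0$.*

*Proof.* Let $\kappa\ne0$ satisfy $|\arg\kappa|\le\frac\pi2+\eta$. Let $u$ be smooth and set $f=(\kappa-A)u$. Put $\omega=e^{-i(\psi+3\eta)}$ if $\operatorname{Im}\kappa\ge0$, and $\omega=e^{-i(\psi-3\eta)}$ otherwise. Then

$$
|\arg\omega|\le4\eta,\qquad \operatorname{Re}(\omega\kappa)\ge|\kappa|\sin\eta .
$$

Multiply the equation for $u$ by $\omega\bar u|u|^{p-2}$ and integrate against $\pi$. Since $\omega e^{-U}$ is a constant multiple of $e^{-U-i\psi}$, integration by parts gives

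$$
\int\omega\Big[(\kappa+\zeta)|u|^p+\big\langle\nabla u,\nabla(\bar u|u|^{p-2})\big\rangle+\langle\mathbf w,\nabla u\rangle\,\bar u|u|^{p-2}\Big]d\pi=\int\omega f\,\bar u|u|^{p-2}\,d\pi. \tag{5.1}
$$

As $p\ge4$, the integrands vanish where $u=0$. Elsewhere, write $\bar u\nabla u/|u|=E_1+iE_2$ with $E_1,E_2$ real, and set

$$
\Gamma=(p-1)|E_1|^2+|E_2|^2\ge|\nabla u|^2 .
$$

Then

$$
\big\langle\nabla u,\nabla(\bar u|u|^{p-2})\big\rangle=|u|^{p-2}\big(\Gamma+i(p-2)\langle E_1,E_2\rangle\big),\qquad (p-2)|\langle E_1,E_2\rangle|\le\tfrac12\sqrt p\,\Gamma .
$$

After multiplication by $\omega$, the real part of this term is at least

$$
(\cos4\eta-2\eta\sqrt p)\,|u|^{p-2}\,\Gamma\ge\tfrac12|u|^{p-2}|\nabla u|^2 .
$$

The term in (5.1) containing $\mathbf w$ has modulus at most $\frac12|u|^{p-2}|\nabla u|^2+\frac12\zeta|u|^p$. Also $\operatorname{Re}\omega\ge\frac12$. Taking real parts in (5.1) and applying Hölder's inequality, we get

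$$
\|u\|_{L^p(\pi)}\le\frac{\|(\kappa-A)u\|_{L^p(\pi)}}{|\kappa|\sin\eta}. \tag{5.2}
$$

The operator $A$, with domain $W^{2,p}$, is a lower-order perturbation of the Laplacian on a compact manifold. It therefore has compact resolvent and smooth eigenfunctions. By (5.2), every $\kappa$ as above lies in the resolvent set, and $\|(\kappa-A)^{-1}\|\le(|\kappa|\sin\eta)^{-1}$.

For $t>0$, the standard representation of the semigroup [16, Section 1.7] reads

$$
e^{tA}=\frac1{2\pi i}\int_{\mathcal C}e^{t\kappa}(\kappa-A)^{-1}\,d\kappa. \tag{5.3}
$$

Here $\mathcal C$ consists of the two rays $\arg\kappa=\pm(\pi+\eta)/2$, $|\kappa|\ge1/t$, joined by the arc of radius $1/t$ through the positive real axis. The arc contributes at most $C\eta^{-1}$. The rays contribute at most $C\eta^{-1}\int_1^\infty e^{-r\sin(\eta/2)}\,dr\le C\eta^{-2}$. ∎

### 5.2. Proof of Proposition 4.2

Fix $W$ and $g$. For complex $z$ with $|z|<3\Lambda$, define

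$$
V_j=-\frac{\beta_j s^3}{\sqrt N},\qquad A_{j,z}=\Delta-\big\langle\nabla(R_j+\beta_jH_W+zV_j),\nabla\cdot\big\rangle-\zeta(\cdot,g).
$$

Let $\tau_j$ be the length of $[t_{j-1},t_j)\cap[0,T]$, and set

$$
\Psi(z)=\int e^{\tau_1A_{1,z}}\cdots e^{\tau_JA_{J,z}}1\;d\mu .
$$

By the Feynman–Kac formula, $F(z)=\mathbb E\,\Psi(z)$ for real $z$, where the expectation is over $W$ and $g$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi'|\le2$. Put $\widetilde V_j=\chi(s/L)V_j$. Then $A_{j,z}$ has the form in Lemma 5.1, with

$$
U=R_j+\beta_jH_W+(\operatorname{Re}z)\widetilde V_j,\qquad \psi=(\operatorname{Im}z)\widetilde V_j,\qquad \mathbf w=z\nabla(V_j-\widetilde V_j).
$$

We check the hypotheses with

$$
\eta=\frac{24B\Lambda L^3}{\sqrt N}.
$$

We have $|z\widetilde V_j|\le\eta$, and $N^{-1/2}\le\eta\le\frac1{16}$ by (4.3). The field $\mathbf w$ vanishes where $|s|\le L$. Elsewhere, since $|\nabla s|\le|g|/\sqrt N\le M$,

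$$
|\mathbf w|\le\frac{3\Lambda B}{\sqrt N}\cdot7s^2\,|\nabla s|\le M^3 .
$$

Thus $|\mathbf w|^2\le\zeta$ by (4.4), and Lemma 5.1 applies.

The operators $A_{j,z}:W^{2,p}\to L^p$ are affine in $z$, so their resolvents are holomorphic in $z$. The integral (5.3) converges uniformly on the disc. Hence $\Psi$ is holomorphic.

We now change measures. Operator norms on $L^p(\pi)$ and $L^p(dx)$ differ by a factor of at most $e^{(\max U-\min U)/p}$, and

$$
\max U-\min U\le B\,(3N+2\|H_W\|_\infty).
$$

Moreover, $|\int f\,d\mu|\le e^{BN/p}\|f\|_{L^p(dx)}$. It follows that

$$
|\Psi(z)|\le(CN)^J\exp\Big(\frac{JB}p\big(4N+2\|H_W\|_\infty\big)\Big)\le\exp\Big(CD\big(1+\|H_W\|_\infty/N\big)\Big).
$$

In the last step we used $JBN/p=64JBN\eta^2\le CD$ and $J\log N\le D$.

By (3.2), $\mathbb E\sup_{|z|<3\Lambda}|\Psi(z)|\le e^{C_2D}$. Thus $\mathbb E\,\Psi$ is the required holomorphic extension. ∎

## 6. Low-degree bounds on the Taylor coefficients

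Write $W(y)=(W,y^{\otimes3})$, and let $\mathrm{He}_n$ denote the monic Hermite polynomials. Given $g$, the density of $Y_z$ with respect to the law of $W$ is

$$
\exp\Big(\frac zNW(g)-\frac{z^2|g|^6}{2N^2}\Big)=\sum_{n\ge0}z^nh_n(W,g),\qquad h_n=\frac{|g|^{3n}}{n!\,N^n}\,\mathrm{He}_n\Big(\frac{W(g)}{|g|^3}\Big). \tag{6.1}
$$

Each $h_n$ is a polynomial of degree $3n$ in $g$. Define

$$
P_n(\theta)=\mathbb E_g\,h_n(W,g+\theta),\qquad\theta\in\mathbb R^N .
$$

The usual low-degree calculation [14] estimates the $L^2$ norm of $P_n(0)$. We need a bound that is uniform over shifts $\theta$, because the shifts that arise depend on $W$.

**Proposition 6.1.** *For $b\in(0,1]$ and $1\le n\le bN^{1/4}$,*

$$
\mathbb E\sup_{|\theta|\le3nb}|P_n(\theta)|\le(Cb)^n .
$$

We first deduce Proposition 4.1 from this bound.

### 6.1. From a trajectory to a single shift

The next lemma explains the exponential form of the killing rate. It is in the spirit of the dimension-free derivative bounds for the soft maximum used in [8].

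**Lemma 6.2.** *Let $\nu$ be a finite positive measure on $\{y\in\mathbb R^N:|y|\le b\}$, and let $S(g)=\int e^{(y,g)}\nu(dy)$. Let $h$ be a polynomial of degree at most $d$, and set $P(\theta)=\mathbb E\,h(g+\theta)$. Then*

$$
\big|\mathbb E\big[(e^{-S(g)}-1)h(g)\big]\big|\le2^{d+1}\,\mathbb E[S(g)]\sup_{|\theta|\le db}|P(\theta)| .
$$

*Proof.* All derivatives of $e^{-S}$ are bounded, since each partial derivative of $S$ is at most a constant multiple of $S$ in absolute value. For smooth $f$ that is bounded with all its derivatives,

$$
\mathbb E[fh]=\mathbb E[P(\nabla)f].
$$

Indeed, when $h$ is a product of Hermite polynomials, $P$ is the corresponding monomial and the identity is Gaussian integration by parts. The general case follows by linearity.

Fix $g$, and let $y_1,y_2,\dots$ be i.i.d. with law $e^{(y,g)}\nu(dy)/S(g)$. Let $q(j)$ be the mean of $P(y_1+\dots+y_j)$. Then $P(\nabla)S^j=S^jq(j)$.

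The function $q$ is a polynomial in $j$ of degree at most $d$. Thus $q(j)=\sum_{r\le d}\binom jr q_r$, where $q_r$ is its $r$-th forward difference at zero. In particular,

$$
q_0=P(0),\qquad |q_r|\le2^r\sup_{|\theta|\le db}|P(\theta)|\quad(r\le d).
$$

Since $S$ is entire, we may differentiate the exponential series term by term. This gives

$$
P(\nabla)(e^{-S}-1)=\sum_{j\ge0}\frac{(-S)^j}{j!}q(j)-q_0=(e^{-S}-1)q_0+e^{-S}\sum_{r=1}^d\frac{(-S)^r}{r!}q_r .
$$

The modulus of the right side is at most $(1+2^d)(1-e^{-S})\sup_{|\theta|\le db}|P(\theta)|$. Use $1-e^{-S}\le S$ and take expectations. ∎

*Proof of Proposition 4.1.* For real $z$, $F(z)$ is the $\mathbf E_0$-expectation of $e^{-S}$ times the density (6.1). For fixed $g$, the $n$-th derivative of this density in $z$ has $L^1$ norm at most $\sqrt{n!}\,(|g|^3/N)^n$, uniformly in real $z$. This bound is integrable in $g$, so $F$ is smooth. Since $\mathbb E_Wh_n=0$ for $n\ge1$,

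$$
\frac{F^{(n)}(0)}{n!}=\mathbf E_0\big[(e^{-S}-1)\,h_n(W,g)\big].
$$

Under $\mathbf E_0$, the pair $(W,X)$ is independent of $g$. Conditionally on this pair, the variable $S$ in (4.1) has the form in Lemma 6.2. Its measure $\nu$ is supported on $\{|y|=b\}$ and has total mass $\delta T(N+1)$. Hence

$$
\mathbb E_gS=\delta T(N+1)e^{b^2/2}\le\varepsilon .
$$

This gives $1-F(0)\le\varepsilon$. The bound for $n\ge1$ follows from Lemma 6.2 with $d=3n$ and Proposition 6.1. ∎

### 6.2. Multiplication by a random cubic

Fix $b$ and $n$ as in Proposition 6.1. For a polynomial $\psi$ in $g$, let $\psi_d$ be its component in the $d$-th Wiener chaos $\mathcal H_d$. Let $\|\cdot\|$ be the $L^2$ norm in $g$, and define

$$
\|\psi\|_*=\sum_{d\ge0}\varrho^{\,d}\,\|\psi_d\|,\qquad\varrho=\sqrt n\,N^{-1/4}.
$$

Then $\|1\|_*=1$ and $|\mathbb E_g\psi|\le\|\psi\|_*$. Put $W_\theta(g)=W(g+\theta)-W(g)$.

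**Lemma 6.3.** *Let $p=N/n$ and $K=CN\sqrt n\,b$, with $C$ a large universal constant. For every deterministic polynomial $\psi$ of degree at most $3n-3$ and every $|\theta|\le3nb$,*

$$
\mathbb E_W\|W(g)\,\psi\|_*\le K\|\psi\|_*,\qquad\big(\mathbb E_W\|W_\theta(g)\,\psi\|_*^p\big)^{1/p}\le K\|\psi\|_* .
$$

*Proof.* Let $\partial_i^*=g_i-\partial_i$ be the adjoint of $\partial_i$. For $\phi\in\mathcal H_d$,

$$
\sum_i\|\partial_i\phi\|^2=d\,\|\phi\|^2,\qquad\sum_i\|\partial_i^*\phi\|^2=(N+d)\,\|\phi\|^2. \tag{6.2}
$$

Multiplication by $g_i+\theta_i$ is the operator $y_i=\partial_i^*+\partial_i+\theta_i$. Since $[\partial_i,\partial_j^*]=\delta_{ij}$,

$$
y_iy_jy_l=\;:\!y_iy_jy_l\!:+\,\delta_{ij}y_l+\delta_{il}y_j+\delta_{jl}y_i .
$$

The colons mean that, after expanding the product, every $\partial^*$ is placed to the left of every $\partial$.

Contracting with $W$, we find that multiplication by $W(g+\theta)$ is a sum of $36$ operators $G$. Each contains $r$ factors $\partial^*$, $q$ factors $\partial$ and $k$ factors $\theta$, and has i.i.d. centered Gaussian coefficients of some variance $\sigma^2$. There are two kinds:

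- $27$ operators have $r+q+k=3$ and $\sigma=1$;
- $9$ operators have $r+q+k=1$ and $\sigma=\sqrt N$, their coefficients being a partial trace of $W$.

The operators with $k=0$ sum to $W(g)$, and the others sum to $W_\theta(g)$.

By the triangle inequality, it suffices to treat one $G$ and a unit vector $\psi\in\mathcal H_d$ with $d\le3n-3$. Then $G\psi$ is a centered Gaussian vector in $\mathcal H_{d+r-q}$. Let $I$ and $I'$ range over index tuples of lengths $r$ and $q$. By (6.2),

$$
\mathbb E_W\|G\psi\|^2=\sigma^2|\theta|^{2k}\sum_{I,I'}\|\partial_I^*\partial_{I'}\psi\|^2\le C\sigma^2|\theta|^{2k}N^rn^q .
$$

For a unit vector $\phi\in\mathcal H_{d+r-q}$, Cauchy–Schwarz and (6.2) give

$$
\mathbb E_W\langle\phi,G\psi\rangle^2=\sigma^2|\theta|^{2k}\sum_{I,I'}\langle\partial_I\phi,\partial_{I'}\psi\rangle^2\le C\sigma^2|\theta|^{2k}n^{r+q}.
$$

For both kinds of operator, set

$$
K_G=\varrho^{\,r-q}\,\sigma|\theta|^kN^{r/2}n^{q/2}=N^{3/4}n^{r/2}\big(|\theta|N^{-1/4}\big)^k .
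$$

Since $|\theta|\le3N^{1/4}$ and $n\le bN^{1/4}$, we always have $K_G\le CN^{3/4}n^{3/2}\le CN\sqrt n\,b$.

The first variance bound gives $\mathbb E_W\|G\psi\|_*\le CK_G\|\psi\|_*$. This proves the first assertion.

For the second, apply (3.1). If $r\ge1$, then $pn^r\le N^r$, so the $L^p$ norm of $\|G\psi\|_*$ is at most $CK_G\|\psi\|_*$. If $r=0$, it is at most $C\sqrt p\,K_G\|\psi\|_*$. Only operators with $k\ge1$ occur in $W_\theta$, and for those with $r=0$,

$$
\sqrt p\,K_G\le C\sqrt{N/n}\,\sqrt N\,|\theta|\le CN\sqrt n\,b .
$$

This proves the second assertion. ∎

### 6.3. Proof of Proposition 6.1

We decouple and then expose the independent factors one at a time. This is a standard strategy for Gaussian chaos; see [11] and, for matrix-valued chaos, [2].

Let $W^1,\dots,W^n$ be independent copies of the noise, and realize $W=n^{-1/2}\sum_iW^i$. For real $z_1,\dots,z_n$, put $z=n^{-1/2}\sum_iz_i$. Then

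$$
\mathbb E\Big[\prod_{i=1}^ne^{z_iW^i(y)-z_i^2|y|^6/2}\,\Big|\,W\Big]=e^{zW(y)-z^2|y|^6/2}.
$$

Comparing the coefficients of $z_1\cdots z_n$ gives

$$
h_n(W,y)=\frac{n^{n/2}}{n!\,N^n}\,\mathbb E\Big[\prod_{i=1}^nW^i(y)\,\Big|\,W\Big].
$$

Expand $W^i(g+\theta)=W^i_\theta(g)+W^i(g)$, and let $\mathcal B=\{|\theta|\le3nb\}$. Jensen's inequality, exchangeability and $n!\ge(n/e)^n$ give

$$
\mathbb E\sup_{\mathcal B}|P_n|\le\Big(\frac{2e}{N\sqrt n}\Big)^n\max_{0\le j\le n}\mathbb E\sup_{\mathcal B}|Z_j|,\qquad Z_j(\theta)=\mathbb E_g\Big[\prod_{i\le j}W^i_\theta(g)\prod_{i>j}W^i(g)\Big]. \tag{6.3}
$$

Fix $j$ and let $\psi=\prod_{i>j}W^i(g)$, which does not depend on $\theta$. Applying the first bound of Lemma 6.3 to each factor in turn gives

$$
\mathbb E\|\psi\|_*\le K^{n-j}.
$$

Now condition on $\psi$ and apply the second bound $j$ times. For each $\theta\in\mathcal B$,

$$
\mathbb E\big[|Z_j(\theta)|^p\,\big|\,\psi\big]\le\big(K^j\|\psi\|_*\big)^p .
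$$

The function $Z_j$ is a polynomial of degree at most $3n$ in $\theta$, and $2^{N/p}=2^n$. Lemma 3.1, Jensen's inequality and Fubini's theorem therefore give

$$
\mathbb E\Big[\sup_{\mathcal B}|Z_j|\,\Big|\,\psi\Big]\le C^nK^j\|\psi\|_* .
$$

Hence $\mathbb E\sup_{\mathcal B}|Z_j|\le(CK)^n$. Substituting this and $K=CN\sqrt n\,b$ into (6.3) completes the proof. ∎
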